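\documentclass[runningheads,a4paper]{llncs}
\usepackage{mathtools,amssymb,stmaryrd,array}

\newcommand{\ertsym}{\textnormal{\textsf{ert}}}
\newcommand{\ert}[2]{\ertsym[#1](#2)}
\newcommand{\ExpRew}{\textnormal{\textsf{ExpRew}}}
\newcommand{\lfp}{\textnormal{\textsf{lfp}}\,}
\newcommand{\kw}[1]{\textnormal{\texttt{#1}}}
\newcommand{\ITE}[3]{\kw{if}\,(#1)\,\{#2\}\,\kw{else}\,\{#3\}}
\newcommand{\WHILE}[2]{\kw{while}\,(#1)\,\{#2\}}
\newcommand{\CHOICE}[2]{\{#1\}\mathbin{\Box}\{#2\}}
\newcommand{\SAMPLE}{x \mathrel{{:}{\approx}} \mu}
\newcommand{\pr}[2]{\llbracket #1 \colon #2 \rrbracket}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\done}{{\downarrow}}
\newcommand{\conf}[2]{\langle #1,\,#2\rangle}
\newcommand{\sink}{\mathit{sink}}
\newcommand{\rew}{\mathit{rew}}
\newcommand{\Sch}{\mathfrak{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
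\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Soundness Proof for the Calculus of\\
Expected Run--Times of Probabilistic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Soundness Proof for Expected Run--Times}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the soundness theorem of Kaminski, Katoen,
Matheja and Olmedo: their transformer \ertsym{} computes exactly the maximal
expected reward of a program's operational Markov decision process. We treat
their whole language, with discrete distributions of possibly infinite support,
non--deterministic choice, nested loops and a \kw{halt} statement that aborts the
entire program. Neither termination nor finiteness of run--times is assumed. The
proof compares \ertsym{} with all invariants of the process at once. An identity
about a single execution step then replaces the usual decomposition lemma for
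sequential composition. Bounded loops and continuity of \ertsym{} are not needed,
and the latter follows as a corollary.
\end{abstract}

\section{Introduction}

The expected run--time of a probabilistic program can be described in two ways.
One may execute the program step by step and average the cost of its runs, letting
an adversary resolve any non--determinism. Or one may calculate backwards through
the program text, as with Dijkstra's weakest preconditions. Kaminski, Katoen,
Matheja and Olmedo~\cite{KKMO} formalize the first view as a Markov decision
process (MDP) and the second as a transformer \ertsym. Their soundness
theorem~\cite[Thm.~2]{KKMO} says that the two agree. Through this theorem, the
bounds derived with their proof rules become statements about executions.

To prove it, it is not enough to check that both sides obey the same equations.
Consider the program
\[
C_{\mathit{dbl}}\colon\quad
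\WHILE{\tfrac12\cdot\langle\true\rangle+\tfrac12\cdot\langle\false\rangle}{x := 2x}~,
\]
where $x$ ranges over the natural numbers. If guards and assignments cost one
unit each, its expected run--time solves $X(x)=1+\frac12\,(1+X(2x))$. So does
$X(x)=3+a\cdot x$ for every $a\ge0$, and only $a=0$ is correct. The task is to
show that the calculus and the MDP select the \emph{same} solution. The calculus
takes one least fixed point per loop, whereas the MDP takes a single one for the
entire program.

The customary bridge between the two is a decomposition lemma: the expected
reward of $C_1;C_2$ is that of $C_1$ when the expected reward of $C_2$ is paid on
termination. This lemma relates the optimal values of three MDPs and needs an
argument of its own about paths, approximations or fixed points.

We avoid it by changing the induction hypothesis. Call a function $U$ on the
states of the MDP an \emph{invariant} if its value at each state covers the reward
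of that state plus the expected value of $U$ after one step, whichever action is
taken. We show by structural induction that \ertsym{} lies below \emph{every}
invariant. This statement passes through sequential composition directly: if $U$
is an invariant, then so is $c\mapsto U(c;D)$, with $U(D)$ paid on termination,
because $c;D$ takes the same steps as $c$ until $c$ terminates. Schedulers and
paths are considered for one MDP only and never enter the structural induction.

The result is the theorem of~\cite{KKMO} for all programs, initial states and
continuations with values in $[0,\infty]$. We keep its convention that the expected
reward is $\infty$ whenever some scheduler diverges with positive probability. A
few details of the MDP that the printed rules leave out, such as \kw{halt} inside
a composition, are made explicit in Section~\ref{sec:model}. The only outside
facts used are the Knaster--Tarski theorem, the path measure of a Markov chain,
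and monotone convergence.

\paragraph{Related work.}
The original proof~\cite{KKMO} uses continuity of \ertsym{} and five auxiliary
lemmas. Besides the decomposition lemma, these unroll a loop and compare it with
its bounded versions, once in the calculus and in both directions in the MDP. An
analogous theorem for weakest preexpectations is due to Gretz \emph{et
al.}~\cite{GKM}. H\"olzl~\cite{Hoelzl} gives a different proof for expected
run--times, based on least fixed points and formalized in Isabelle/HOL. Batz
\emph{et al.}~\cite{QSL,AERT} use Bellman equations to prove soundness of calculi
for pointer programs. Avanzini \emph{et al.} show that an expected cost
transformer decreases along execution steps~\cite{ASM} and that it is
exact~\cite{AMS}. Batz, Kaminski, Matheja and Winkler~\cite{JP} give an elementary
account for finitely branching MDPs. They identify total expected rewards with the
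least fixed point of a continuous Bellman operator and then prove the two
inequalities separately. B{\o}ving and Matheja~\cite{BM} mechanize MDP foundations
for probabilistic program verification.

The proofs in~\cite{Hoelzl,JP} are the closest to ours, and the use of the Bellman
operator and Park's rule comes from this line of work. Our
Lemma~\ref{lem:fixed} is known there in substance, and Lemma~\ref{lem:value} is
the classical principle of positive dynamic programming~\cite{Blackwell}; we prove
both in full. What we add is the passage from Lemma~\ref{lem:shift} to
Lemma~\ref{lem:least}. The earlier proofs of exactness known to us run the
structural induction on the operational value itself, and so first establish at
least one half of the decomposition lemma. (We have not compared our argument with
the proof scripts of the mechanizations.) Our step has classical relatives:
generalizing over the rest of the program is common in adequacy proofs,
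Cook~\cite{Cook} takes loop invariants from the operational semantics, and
Beki\'c~\cite{Bekic} relates nested to simultaneous fixed points.

\paragraph{Organization of the paper.}
Sections~\ref{sec:calculus} and~\ref{sec:model} recall the calculus and the MDP
and state the theorem. Section~\ref{sec:proof} contains the complete proof.
Section~\ref{sec:properties} derives the algebraic properties of \ertsym, and
Section~\ref{sec:conclusion} sums up.

\section{A Language and Its Run--Time Calculus}
\label{sec:calculus}

The definitions in this section and the next are those of~\cite{KKMO}.
\emph{Programs} $C,D$ are built from the eight constructs in the left column of
Table~\ref{tab:ert}. A \emph{program state} $\sigma\in\Sigma$ assigns values to
variables, and $\sigma[x/v]$ is $\sigma$ with $x$ set to $v$. In each state, a
distribution expression $\mu$ denotes a probability distribution with finite or
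countably infinite support. We write $\pr{\mu}{v}(\sigma)$ for the probability of
the value $v$. A guard $\xi$ is a distribution expression over $\{\true,\false\}$.

\emph{Run--times} are the elements of $\T\triangleq\{f\mid f\colon\Sigma\to[0,\infty]\}$.
They form a complete lattice under the pointwise order $\preceq$. Arithmetic is
pointwise too, with $0\cdot\infty=0$, and bold numbers denote constant run--times.
Table~\ref{tab:ert} defines $\ertsym[C]\colon\T\to\T$. Its argument $f$, the
\emph{continuation}, is the time still to be spent once $C$ has terminated.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\qquad}l}
\hline\hline
$C$ & $\ert{C}{f}$\\
\hline\hline
\kw{empty} & $f$\\
\kw{skip} & $\one+f$\\
\kw{halt} & $\zero$\\
$\SAMPLE$ & $\one+\lambda\sigma.\,\sum_v\pr{\mu}{v}(\sigma)\cdot f(\sigma[x/v])$\\
$C_1;C_2$ & $\ert{C_1}{\ert{C_2}{f}}$\\
$\CHOICE{C_1}{C_2}$ & $\max\{\ert{C_1}{f},\,\ert{C_2}{f}\}$\\
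$\ITE{\xi}{C_1}{C_2}$ &
 $\one+\pr{\xi}{\true}\cdot\ert{C_1}{f}+\pr{\xi}{\false}\cdot\ert{C_2}{f}$\\
$\WHILE{\xi}{C'}$ & $\lfp F_f$, where\\
 & $F_f(X)\triangleq\one+\pr{\xi}{\true}\cdot\ert{C'}{X}+\pr{\xi}{\false}\cdot f$\\
\hline
\end{tabular}
\medskip
\caption{Programs and their \ertsym{} transformers.}
\label{tab:ert}
\end{table}

By the Knaster--Tarski theorem~\cite{Tarski}, a monotone map $F$ on a complete
lattice has a least fixed point $\lfp F$, which satisfies \emph{Park's rule}:
\[
F(X)\preceq X\quad\text{implies}\quad\lfp F\preceq X~.
\]
Hence, inductively, each $\ertsym[C]$ is well defined and monotone. Only loops
call for a comment. If the transformer of the body is monotone, so is $F_f$, and
$f\preceq g$ gives $F_f(\lfp F_g)\preceq F_g(\lfp F_g)=\lfp F_g$, whence
$\lfp F_f\preceq\lfp F_g$.

\section{An Operational Model of Programs}
\label{sec:model}

What remains to be executed during a run is a \emph{residual program}
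\[
c ~::=~ \done ~\mid~ C ~\mid~ c;D~,
\]
where $\done$ marks successful termination. The \emph{unfolding} of a loop
$W=\WHILE{\xi}{C'}$ is the program
$\widehat W\triangleq\ITE{\xi}{C';W}{\kw{empty}}$.

\begin{definition}[The operational MDP]
Let $f\in\T$. The states of the MDP are the configurations $\conf{c}{\sigma}$ and
an absorbing state $\sink$ of reward $0$. Table~\ref{tab:mdp} gives the rewards
$\rew_f(s)$ and the transition probabilities $\mathbf P(s,\alpha,t)$ of
configurations. Unless stated otherwise there, a single action is enabled and the
listed successor has probability $1$.
\end{definition}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}l@{\quad}>{\raggedright\arraybackslash}p{5.8cm}}
\hline\hline
$c$ & reward & successors of $\conf{c}{\sigma}$\\
\hline\hline
$\done$ & $f(\sigma)$ & $\sink$\\
\kw{empty} & $0$ & $\conf{\done}{\sigma}$\\
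\kw{skip} & $1$ & $\conf{\done}{\sigma}$\\
\kw{halt} & $0$ & $\sink$\\
$\SAMPLE$ & $1$ & $\conf{\done}{\sigma[x/v]}$ with probability $\pr{\mu}{v}(\sigma)$\\
$\CHOICE{C_1}{C_2}$ & $0$ & $\conf{C_1}{\sigma}$ under action $L$,\newline
  $\conf{C_2}{\sigma}$ under action $R$\\
$\ITE{\xi}{C_1}{C_2}$ & $1$ &
  $\conf{C_1}{\sigma}$ with probability $\pr{\xi}{\true}(\sigma)$,\newline
  $\conf{C_2}{\sigma}$ with probability $\pr{\xi}{\false}(\sigma)$\\
a loop $W$ & $0$ & $\conf{\widehat W}{\sigma}$\\
$\done;D$ & $0$ & $\conf{D}{\sigma}$\\
$c';D$ with $c'\ne\done$ & as for $\conf{c'}{\sigma}$ &
  as for $\conf{c'}{\sigma}$, with the same actions and probabilities, but each
  $\conf{c''}{\sigma'}$ is replaced by $\conf{c'';D}{\sigma'}$\\
\hline
\end{tabular}
\medskip
\caption{Rewards and transitions of the operational MDP with continuation $f$.}
\label{tab:mdp}
\end{table}

\paragraph{Remark.}
Four details are intended in~\cite{KKMO} but missing from its printed definition.
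Nested residuals such as $(\done;D);D'$ occur in states. A transition to $\sink$
is inherited by a composition, so $\kw{halt};D$ halts instead of being stuck. If
the branches of a conditional coincide, their probabilities add up. Finally, a
reward $f(\sigma)$ may be $\infty$.

\medskip
A \emph{scheduler} $\Sch$ maps each non--empty finite sequence of states to an
action enabled in its last state. Only countably many states are reachable from a
state $s$, so $\Sch$ induces the usual probability measure $\Pr^\Sch_s$ on
infinite paths $s_0s_1\ldots$ with $s_0=s$; see~\cite[Ch.~10]{BK}. We write
$\Ex^\Sch_s$ for its expectation. Let $\Pi(s)$ be the set of finite paths from $s$
that end with their first visit to $\sink$.

\begin{definition}[Expected reward]
If some scheduler reaches $\sink$ from $s$ with probability less than $1$, then
$\ExpRew_f(s)\triangleq\infty$. Otherwise,
\[
\ExpRew_f(s)~\triangleq~\sup_{\Sch}\sum_{s_0\ldots s_n\in\Pi(s)}
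\Pr\nolimits^\Sch_s(s_0\ldots s_n)\cdot\sum_{k<n}\rew_f(s_k)~.
\]
\end{definition}

We can now state the result to be proved.

\begin{theorem}[Soundness of \ertsym{}~\cite{KKMO}]\label{thm:main}
For every program $C$, continuation $f\in\T$ and program state $\sigma$,
\[
\ExpRew_f(\conf{C}{\sigma})~=~\ert{C}{f}(\sigma)~.
\]
\end{theorem}

\section{A Proof of Soundness}
\label{sec:proof}

We define invariants in Section~\ref{sec:inv}. In Sections~\ref{sec:inv-ert}
and~\ref{sec:inv-rew} we show that each side of Theorem~\ref{thm:main} is given by
an invariant and is bounded by every invariant.

\subsection{Invariants of the Operational Model}
\label{sec:inv}

A \emph{valuation} is a map $U$ from the states of the MDP to $[0,\infty]$ with
$U(\sink)=0$. We order valuations pointwise and write $U(c)$ for the run--time
$\lambda\sigma.\,U(\conf{c}{\sigma})$. The \emph{Bellman operator}
\[
(B_fU)(s)~\triangleq~\rew_f(s)+\max_{\alpha\text{ enabled in }s}\ \sum_t\mathbf P(s,\alpha,t)\cdot U(t)
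\]
is a monotone map from valuations to valuations.

\begin{definition}[Invariants]
A valuation $U$ is an \emph{$f$--invariant} iff $B_fU\preceq U$.
\end{definition}

For a program $D$, the \emph{shift} of $U$ by $D$ is the valuation $U^D$ with
$U^D(c)\triangleq U(c;D)$. The next lemma restates the last two rows of
Table~\ref{tab:mdp}.

\begin{lemma}[Shifting]\label{lem:shift}
For all $f$, $U$ and $D$,
\[
(B_fU)^D~=~B_{U(D)}\bigl(U^D\bigr)~.
\]
In particular, if $U$ is an $f$--invariant, then $U^D$ is a $U(D)$--invariant.
\end{lemma}
\begin{proof}
At $c=\done$, both sides equal $U(D)$. For $c\ne\done$, the states
$\conf{c;D}{\sigma}$ and $\conf{c}{\sigma}$ have the same reward, which does not
depend on the continuation. They also have the same actions and probabilities,
and $U$ at a successor of the first equals $U^D$ at the corresponding successor
of the second. Finally, $B_fU\preceq U$ implies $(B_fU)^D\preceq U^D$. \qed
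\end{proof}

\subsection{Invariants and the \ertsym{} Transformer}
\label{sec:inv-ert}

Extend \ertsym{} to residual programs by $\ert{\done}{f}\triangleq f$ and
$\ert{c;D}{f}\triangleq\ert{c}{\ert{D}{f}}$. Let $E_f$ be the valuation with
$E_f(c)\triangleq\ert{c}{f}$.

\begin{lemma}[\ertsym{} is an invariant]\label{lem:fixed}
$B_fE_f=E_f$ for every $f\in\T$.
\end{lemma}
\begin{proof}
We show $(B_fE_f)(c)=E_f(c)$ by induction on $c$, for all $f$ at once. For a
composition $c';D$, put $g=E_f(D)$. Then $(E_f)^D=E_g$, so Lemma~\ref{lem:shift}
and the induction hypothesis give
\[
(B_fE_f)(c';D)~=~(B_gE_g)(c')~=~E_g(c')~=~E_f(c';D)~.
\]
For a loop $W$, the run--time $E_f(W)$ is a fixed point of $F_f$, so
\[
(B_fE_f)(W)~=~E_f(\widehat W)~=~F_f(E_f(W))~=~E_f(W)~.
\]
For $c=\done$, both sides are $f$. In each remaining case, inserting the row of
Table~\ref{tab:mdp} into the definition of $B_fE_f$ gives exactly the
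corresponding row of Table~\ref{tab:ert}. \qed
\end{proof}

\begin{lemma}[\ertsym{} is below every invariant]\label{lem:least}
For every program $C$, every $f\in\T$ and every $f$--invariant $U$, we have
$\ert{C}{f}\preceq U(C)$.
\end{lemma}
\begin{proof}
By induction on $C$, for all $f$ and $U$ at once. Let $C'$ be a proper subprogram
of $C$ and let $D$ be any program. By Lemma~\ref{lem:shift}, the induction
hypothesis for $C'$ applies to the continuation $U(D)$ and the invariant $U^D$.
It yields
\[
\ert{C'}{U(D)}~\preceq~U(C';D)~.\tag{$\star$}
\]
Note also that invariance at $\done$ and at \kw{empty} reads
$f\preceq U(\done)\preceq U(\kw{empty})$.

\smallskip\noindent\emph{Sequential composition $C=C_1;C_2$.}
The induction hypothesis for $C_2$, monotonicity and $(\star)$ give
\[
\ert{C_1}{\ert{C_2}{f}}~\preceq~\ert{C_1}{U(C_2)}~\preceq~U(C_1;C_2)~.
\]

\noindent\emph{Loop $C=W=\WHILE{\xi}{C'}$.} We have
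\begin{align*}
F_f(U(W))
&~=~\one+\pr{\xi}{\true}\cdot\ert{C'}{U(W)}+\pr{\xi}{\false}\cdot f\\
&~\preceq~\one+\pr{\xi}{\true}\cdot U(C';W)+\pr{\xi}{\false}\cdot U(\kw{empty})
   \tag{by $\star$}\\
&~\preceq~U(\widehat W)\tag{invariance at $\widehat W$}\\
&~\preceq~U(W)~.\tag{invariance at $W$}
\end{align*}
By Park's rule, $\ert{W}{f}=\lfp F_f\preceq U(W)$.

\smallskip\noindent\emph{All other programs.}
Each successor of $\conf{C}{\sigma}$ is $\sink$, or its residual program is
$\done$ or a proper subprogram of $C$. At these states $E_f$ is at most $U$, in
the last case by the induction hypothesis. With Lemma~\ref{lem:fixed} we obtain
$E_f(C)=(B_fE_f)(C)\preceq(B_fU)(C)\preceq U(C)$. \qed
\end{proof}

\subsection{Invariants and Expected Rewards}
\label{sec:inv-rew}

From now on $f$ is fixed. For $n\in\mathbb N\cup\{\infty\}$, define the valuation
\[
V_n(s)~\triangleq~\sup_\Sch\ \Ex^\Sch_s[R_n]~,\qquad\text{where}\quad
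R_n(s_0s_1\ldots)~\triangleq~\sum_{k<n}\rew_f(s_k)~.
\]
We first remove the case distinction from the definition of $\ExpRew_f$.

\begin{lemma}[Divergence takes infinite time]\label{lem:total}
Every infinite path that avoids $\sink$ has $R_\infty=\infty$. Consequently,
$\ExpRew_f=V_\infty$.
\end{lemma}
\begin{proof}
Count the program constructs in a residual program, with $\done$ counting as
zero. Every step between configurations lowers this number, unless it unfolds a
loop. A path that avoids $\sink$ therefore unfolds loops infinitely often. Each
unfolding leads to a state that is about to execute a conditional and so has
reward $1$. This proves the first claim.

If some scheduler avoids $\sink$ from $s$ with positive probability, it follows
that $V_\infty(s)=\infty=\ExpRew_f(s)$. Otherwise, under each scheduler almost
every path has exactly one prefix in $\Pi(s)$ and earns nothing after it. The sum
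in the definition of $\ExpRew_f(s)$ is then $\Ex^\Sch_s[R_\infty]$. \qed
\end{proof}

\begin{lemma}[The expected reward is the least invariant]\label{lem:value}
$B_fV_\infty=V_\infty$, and $V_\infty\preceq U$ for every $f$--invariant $U$.
\end{lemma}
\begin{proof}
Let $n\in\mathbb N\cup\{\infty\}$, with $\infty+1=\infty$. Choosing a scheduler
$\Sch$ for paths from $s$ amounts to choosing an action $\alpha=\Sch(s)$ and,
independently for each successor $t$, a scheduler $\Sch_t(h)=\Sch(s\,h)$ for the
histories $h$ that start in $t$. Conditioning on the first step gives
\[
\Ex^\Sch_s[R_{n+1}]~=~\rew_f(s)+\sum_t\mathbf P(s,\alpha,t)\cdot\Ex^{\Sch_t}_t[R_n]~.
\]
The supremum over the independent choices $\Sch_t$ commutes with the sum. Indeed,
it does so for finite sums in $[0,\infty]$, and a countable sum is the supremum
of its finite subsums. Maximizing over $\alpha$ as well, we obtain
\[
V_{n+1}~=~B_fV_n~.
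\]
The case $n=\infty$ is the first claim. Now let $U$ be an $f$--invariant. Then
$V_0=0\preceq U$, and $V_n\preceq U$ implies
$V_{n+1}=B_fV_n\preceq B_fU\preceq U$. Monotone convergence and an exchange of
two suprema give $V_\infty=\sup_{n\in\mathbb N}V_n\preceq U$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Since $E_f$ is an $f$--invariant (Lemma~\ref{lem:fixed}), Lemma~\ref{lem:value}
gives $V_\infty(C)\preceq\ert{C}{f}$. Since $V_\infty$ is an $f$--invariant
(Lemma~\ref{lem:value}), Lemma~\ref{lem:least} gives
$\ert{C}{f}\preceq V_\infty(C)$. By Lemma~\ref{lem:total},
$V_\infty=\ExpRew_f$. \qed
\end{proof}

\section{Algebraic Properties of the Transformer}
\label{sec:properties}

The proof above used no algebraic property of \ertsym{} except monotonicity. The
other properties in~\cite[Thm.~1, Lemma~1]{KKMO}, obtained there by five separate
structural inductions, can therefore be deduced from soundness.

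\begin{corollary}[Properties of \ertsym]
Let $C$ be a program, $f,g\in\T$ and $r\in[0,\infty)$, and let
$f_1\preceq f_2\preceq\cdots$ be a chain in $\T$. Then
\begin{gather*}
\ert{C}{\sup\nolimits_nf_n}~=~\sup\nolimits_n\ert{C}{f_n}~,\\
\ert{C}{f+g}~\preceq~\ert{C}{f}+\ert{C}{g}~,\\
\min\{1,r\}\cdot\ert{C}{f}~\preceq~\ert{C}{r\cdot f}~\preceq~\max\{1,r\}\cdot\ert{C}{f}~.
\end{gather*}
If $C$ contains no \kw{halt}, then also
$\ert{C}{\mathbf k+f}=\mathbf k+\ert{C}{f}$ for all $k\in[0,\infty]$.
\end{corollary}
\begin{proof}
Fix the initial state $\conf{C}{\sigma}$. Schedulers and path probabilities do
not depend on the continuation. Under $\Sch$, let $a_\Sch$ be the expected total
reward for the continuation $\zero$, and let $\nu_\Sch(\sigma')$ be the
probability of visiting $\conf{\done}{\sigma'}$. A path passes through a state of
this form at most once, so Theorem~\ref{thm:main} and Lemma~\ref{lem:total} give
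\[
\ert{C}{f}(\sigma)~=~\sup_\Sch\Bigl(a_\Sch+\sum_{\sigma'}\nu_\Sch(\sigma')\cdot f(\sigma')\Bigr)~.
\]
As a function of $f$, each term in parentheses has the three displayed
properties, and suprema preserve them. Without \kw{halt}, a path can reach
$\sink$ only through some $\conf{\done}{\sigma'}$. Thus $\nu_\Sch$ has mass $1$,
or else $a_\Sch=\infty$ by Lemma~\ref{lem:total}. In both cases, adding
$\mathbf k$ to $f$ adds $k$ to the term in parentheses. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have proved the soundness theorem of~\cite{KKMO} by showing that
$\ert{C}{f}(\sigma)$ and the operational expected reward are both the least value
that an $f$--invariant takes at $\conf{C}{\sigma}$. Shifting turns invariants
into invariants, and this one fact serves for sequential composition and for
loops. No decomposition of expected rewards, bounded loops or Kleene fixed point
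theorem is required, and infinite branching and infinite run--times need no
separate treatment.

\end{document}
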